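# Demographic Parity on Arbitrary Regions for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) asks that predictions have the same law in all sensitive groups. Le Nhat, Denis and Hebiri (2026) found the optimal regressor when DP is required only on a half-line of prediction values. They left open the cases of unions of intervals and of approximate parity. We solve the two problems together. For any finite union of intervals, each with its own tolerance, we give the optimal rule explicitly, up to finitely many parameters that minimize an explicit convex function. For exact parity we also characterize the optimal rule on every Borel region. Unlike the rule for a half-line, it averages quantiles of different ranks.

With $K$ groups, $N$ unlabeled points and a base regressor of accuracy $\delta$, a plug-in version has excess risk $O(\delta^2+K/N)$ under standard density bounds. This rate is minimax optimal for post-processing, and its constant does not depend on the number of intervals.

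## 1. Introduction

A regressor trained on historical data tends to reproduce the disparities in those data. DP removes them by equalizing the law of the prediction across groups. Under squared loss, the best way to do so is to average the group quantiles rank by rank (Chzhen et al., 2020; Le Gouic et al., 2020). This can cost much accuracy, even though only some prediction values may lead to an action. Le Nhat et al. (2026) therefore impose DP only above a threshold, and their main result, Theorem 2.5, gives the optimal rule.

Many decisions depend on bounded ranges. A lender may send a middle band of scores to manual review and offer a better rate to a top band. Parity then matters on a union of intervals, possibly with a different tolerance on each.

Bounded intervals bring a new difficulty. On a half-line, equal laws force equal distribution functions, so the individuals concerned hold the same ranks in every group. Below a bounded interval the groups may have different masses. One must then also choose which ranks to match.

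**Contributions.**

**i)** We find the optimal rule for finitely many intervals, with any tolerances, any number of groups and any convex restriction on the proportions (Theorem 2.5). The theorem of Le Nhat et al. is the case of one half-line, zero tolerance and a fixed proportion.

**ii)** For exact parity we treat every Borel region (Theorem 2.6) and give a necessary and sufficient test of optimality (Theorem 4.2). For a half-line we obtain the optimal proportion in closed form (Proposition 4.1).

**iii)** We give an estimator with a distribution-free fairness guarantee and a fast rate, valid for every closed convex constraint on bounded prediction laws (Theorems 3.1 and 3.4). The rate cannot be improved on any nonempty open region (Theorem 3.5).

**Related work.** The closest papers are Le Nhat et al. (2026) and Charpentier et al. (2026). The latter constrain distribution functions at $M$ thresholds, and approximate one interval with prescribed border levels by such thresholds. Their predictors take values on a grid. They bound a penalized excess risk by a multiple of $\mathbb E|\hat f-f^*|+MN^{-1/2}$ plus grid terms, without density bounds. Theorem 2.5 covers their constraints without a grid. He et al. (2025) enforce parity on a range of percentiles by in-processing.

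Approximate parity on the whole line is studied in Kolmogorov distance by Agarwal et al. (2019) and Xian et al. (2024), through discretization. Chzhen and Schreuder (2022) and Wang et al. (2026) study it in Wasserstein distance. Fukuchi (2025) gives minimax rates under full DP.

Several of our tools are borrowed.

- Xian et al. (2024) express Kolmogorov closeness through a common central law. Our functions $B_k$ play that role for quantiles.
- Exact fairness through randomized ranks is due to Chzhen and Schreuder (2022).
- Our uniqueness proof is the usual strict convexity argument for transport costs (Santambrogio, 2015).
- The decomposition of squared loss over thresholds is classical (Ehm et al., 2016). Carlier et al. (2022) derive stability of barycenters from strong convexity.

The problem also resembles that of partial barycenters (Kitagawa and Pass, 2015), where unmatched mass has no cost.

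**Notation.** A law $\mu$ on $\mathbb R$ has distribution function $F_\mu$ and left-continuous quantile function $Q_\mu$. For a vector $x$, let $\operatorname{osc}(x)=\max_s x_s-\min_s x_s$. A *family* $\nu=(\nu_s)_{s\in\mathcal S}$ consists of one law per group. For sets of families, convexity refers to mixtures and closure refers to weak convergence.

## 2. Statistical setting and optimal rule

**Regression under DP on a region.** Let $(X,S,Y)$ take values in $\mathbb R^d\times\mathcal S\times\mathbb R$, with $\mathbb EY^2<\infty$, $|\mathcal S|=K$ and $p_s=\mathbb P(S=s)>0$. Write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $S=s$, and let $f^*=\mathbb E[Y\mid X,S]$.

A predictor $g$ is a function of $(X,S)$ and possibly of an independent random seed. Its laws under the $\mathbb P_s$ form a family $\nu_g$. Minimizing the squared risk is the same as minimizing
$$\mathcal E(g)=\mathbb E(g-f^*)^2 .$$
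Let $H_s$ and $Q_s$ be the distribution and quantile functions of $f^*$ under $\mathbb P_s$. We assume the following throughout.

**Assumption 2.1.** Each $H_s$ is continuous.

The rank $U=H_S(f^*(X,S))$ is then uniform under each $\mathbb P_s$, and $f^*=Q_S(U)$ almost surely.

**Definition 2.2 (DP on a region).** For a Borel set $A\subset\mathbb R$, let $\mathcal M_A$ be the set of families whose restrictions to $A$ coincide. A predictor $g$ is *$A$-fair* if $\nu_g\in\mathcal M_A$.

To allow tolerances and prescribed proportions, partition $\mathbb R$ into nonempty intervals $I_1<\dots<I_m$, called *cells*. Give $I_k$ a tolerance $\epsilon_k\in[0,1]$. A parameter $\theta=(r,c)$ consists of *cut ranks* $r_0,\dots,r_m\in[0,1]^{\mathcal S}$ and *offsets* $c_1,\dots,c_m\in[0,1]^{\mathcal S}$. We require, with the first inequalities read coordinatewise,
$$0=r_0\le r_1\le\dots\le r_m=1,\qquad \operatorname{osc}(r_{k-1}-c_k)\le\epsilon_k,\qquad \operatorname{osc}(r_k-c_k)\le\epsilon_k. \tag{1}$$
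These conditions define a polytope. Let $\Theta$ be a nonempty closed convex subset of it.

**Definition 2.3 (DP with tolerances).** A family $\nu$, with vector of distribution functions $F$, is *$\theta$-fair* if for all $k$ and $s$
$$\nu_s(I_1\cup\dots\cup I_k)=r_{k,s},\qquad \operatorname{osc}(F(t)-c_k)\le\epsilon_k\quad\text{for all }t\in I_k .$$
Let $\mathcal M_\Theta$ be the set of families that are $\theta$-fair for some $\theta\in\Theta$.

Call a cell *free* if $\epsilon_k=1$ and $c_k=0$. The definition includes the following cases.

- **DP-tails.** Take the free cell $(-\infty,\alpha]$ and the cell $(\alpha,\infty)$, with $\epsilon_2=0$, $c=0$ and $r_{1,s}=p$. This is the class of Le Nhat et al.
- **Unions of intervals.** Give tolerance $0$ to the components of a finite union $A$, make the other cells free, and impose nothing else. Then $\mathcal M_\Theta=\mathcal M_A$, as one sees by taking $c_k=r_{k-1}$ on the components.
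- **Approximate parity.** A cell $(a,b]$ with $c_k=0$ imposes $|F_s-F_{s'}|\le\epsilon_k$ on $[a,b]$. The cell $(\alpha,\infty)$ bounds the tail unfairness of Le Nhat et al. in the same way.
- **Quotas and thresholds.** These are linear conditions on $r$. They include the constraints of Charpentier et al.

**Characterization of the optimal predictor.** For a family $\nu$, set
$$J(\nu)=\sum_sp_s\int_0^1(Q_s-Q_{\nu_s})^2,\qquad g_\nu=Q_{\nu_S}(U).$$
Thus $J$ is a weighted sum of squared Wasserstein distances, and $\mathcal E(g_\nu)=J(\nu)$. Call a set of families *admissible* if it is convex, closed, and contains a family with $J<\infty$. We first record the standard reduction to a transport problem.

**Theorem 2.4.** If $\mathcal M$ is admissible, then $J$ has a unique minimizer $\nu^*$ on $\mathcal M$. Up to null sets, $g^*=g_{\nu^*}$ is the only minimizer of $\mathcal E(g)$ subject to $\nu_g\in\mathcal M$.

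We now construct the solution. Let $a_k\le b_k$ be the endpoints of $I_k$, possibly infinite, and let $\Pi_k$ denote clipping to $[a_k,b_k]$. Given $\theta$, the *window* $W_{k,s}=(r_{k-1,s},r_{k,s})$ contains the ranks that group $s$ sends to cell $k$. For $v,y\in\mathbb R$, define
$$\phi_{k,v}(y)=\sum_{s:\;v+c_{k,s}\in W_{k,s}}p_s\big(Q_s(v+c_{k,s})-y\big)_+^2+\sum_{s:\;v+c_{k,s}+\epsilon_k\in W_{k,s}}p_s\big(y-Q_s(v+c_{k,s}+\epsilon_k)\big)_+^2 .$$
Put $v_k^-=\max_s(r_{k-1,s}-c_{k,s})-\epsilon_k$ and $v_k^+=\min_s(r_{k,s}-c_{k,s})$, and let
$$B_k(v)=\begin{cases}\Pi_k\big(\inf\{y\in\mathbb R:\phi_{k,v}'(y)\ge0\}\big)&\text{if }v_k^-<v<v_k^+,\\ b_k&\text{if }v\ge v_k^+,\\ a_k&\text{otherwise.}\end{cases}$$
The derivative $\phi'_{k,v}$ is nondecreasing and piecewise linear with at most $2K$ breakpoints, so $B_k(v)$ is found by sorting. Finally, for $u\in W_{k,s}$, set
$$T_s^\theta(u)=\operatorname{median}\big\{B_k(u-c_{k,s}-\epsilon_k),\;Q_s(u),\;B_k(u-c_{k,s})\big\}, \tag{2}$$
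and let $\Psi(\theta)=\sum_sp_s\int_0^1(Q_s-T_s^\theta)^2$.

**Theorem 2.5 (Optimal fair prediction).** For any cells, tolerances and $\Theta$, the following hold.

1. The function $\Psi$ is finite and convex, attains its minimum on $\Theta$, and satisfies
$$\inf\{\mathcal E(g):\nu_g\in\mathcal M_\Theta\}=\min_{\theta\in\Theta}\Psi(\theta).$$
2. The closure $\overline{\mathcal M}_\Theta$ is admissible. For every minimizer $\theta^*$ of $\Psi$, its unique optimal predictor is
$$g^*(x,s)=T_s^{\theta^*}\circ H_s\circ f^*(x,s).$$
3. For each $\xi>0$, clipping $g^*$ slightly into the cells gives a predictor $g^\xi$ with $\nu_{g^\xi}\in\mathcal M_\Theta$ and $|g^\xi-g^*|\le\xi$. The infimum in part 1 is attained if and only if $\nu_{g^*}\in\mathcal M_\Theta$.

The convex program has fewer than $2Km$ variables. On a free cell, (2) reads $T_s^\theta=\Pi_k\circ Q_s$. On a cell of tolerance $0$, it reads
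$$T_s^\theta(u)=\Pi_k\Big(\sum_{s'}p_{s'}Q_{s'}(u-r_{k-1,s}+r_{k-1,s'})\Big).$$
For DP-tails the shifts vanish, and these two expressions give the rule of Le Nhat et al.

For exact parity, the number of intervals need not be finite.

**Theorem 2.6 (Arbitrary regions).** Let $A$ be a Borel set with interior $O$, and let $(O_j)$ be the components of $O$. The set $\mathcal M_O$ is admissible, and its optimal predictor $g^*$ is a uniform limit of $A$-fair predictors. Hence
$$\inf\{\mathcal E(g): g\text{ is $A$-fair}\}=\mathcal E(g^*).$$
Moreover, there are windows $(l_{j,s},\,l_{j,s}+w_j)\subset(0,1)$, disjoint for each $s$, such that $\mathbb P_s$-almost surely
$$g^*=\begin{cases}\sum_{s'}p_{s'}Q_{s'}(U-l_{j,s}+l_{j,s'})&\text{if }U\in(l_{j,s},\,l_{j,s}+w_j),\\ \text{a point of }\mathbb R\setminus O\text{ nearest to }f^*&\text{if $U$ lies in no window.}\end{cases}\tag{3}$$
Every system of disjoint windows defines an $O$-fair predictor through (3). So $g^*$ is given by any system of least risk.

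Proofs are in Appendix A.

## 3. Estimation method and theoretical analysis

In this section $\mathcal M$ is any admissible set of families supported in $[-D,D]$, and $g^*$ is its optimal predictor. For bounded $f^*$, restricting the support does not change the optimal rules of Section 2 (Lemma A.3). For $\mathcal M_O$ it suffices that $D\ge4\|f^*\|_\infty$. For $\overline{\mathcal M}_\Theta$ it suffices that $[-D,D]$ contain the range of $f^*$ and the finite endpoints of the cells.

### 3.1 Data-driven procedure

We have a base regressor $\hat f$, trained on labeled data $\mathcal D_n$, and an independent sample $\mathcal D_N$ of $N$ i.i.d. copies of $(X,S)$. Let $N_s$ be the size of group $s$, and let $\hat p_s=N_s/N$. Split group $s$ into a first half of size $\lceil N_s/2\rceil$ and a second half of size $n_s=\lfloor N_s/2\rfloor$.

Let $\hat Q_s$ be the empirical quantile function of $\hat f$ on the first half, with $\hat Q_s=0$ if that half is empty. Choose, measurably,
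$$\hat\nu\in\arg\min_{\nu\in\mathcal M}\hat J(\nu),\qquad \hat J(\nu)=\sum_s\hat p_s\int_0^1(\hat Q_s-Q_{\nu_s})^2 .$$
For $\overline{\mathcal M}_\Theta$ and $|\hat f|\le D$, this is the convex program of Theorem 2.5 with $(\hat p_s,\hat Q_s)$ in place of $(p_s,Q_s)$. Indeed, Lemmas A.1 and A.2 do not use Assumption 2.1.

Let $Z_1,\dots,Z_{n_s}$ be the values of $\hat f$ on the second half of group $s$. With an independent seed $\zeta$, uniform on $(0,1)$, define
$$\hat U(x,s)=\frac{\#\{i:Z_i<\hat f(x,s)\}+\zeta\big(1+\#\{i:Z_i=\hat f(x,s)\}\big)}{n_s+1},\qquad \hat g(x,s)=Q_{\hat\nu_s}\big(\hat U(x,s)\big).$$

### 3.2 Theoretical analysis

The symbols $\mathbf P$ and $\mathbf E$ include the randomness of the data. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D_n$, the group labels in $\mathcal D_N$, and the first halves.

**Fairness control.**

**Theorem 3.1.** For every distribution and every $\hat f$, the group laws of $\hat g$ given $\mathcal G$ are exactly $\hat\nu\in\mathcal M$. If $F_{\hat g|s}$ is the distribution function of $\hat g$ in group $s$ given all the data, then for an absolute constant $C$,
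$$\mathbf E\|F_{\hat g|s}-F_{\hat\nu_s}\|_\infty\le C/\sqrt{p_sN}.$$

To obtain laws in $\mathcal M_\Theta$ itself, apply the clipping of Theorem 2.5(3). It adds $O(\xi)$ to the upper bounds below.

**Risk control.**

**Assumption 3.2.** Under each $\mathbb P_s$, the law of $f^*$ is supported on a subinterval of $[-D,D]$, on which it has a density between $1/L$ and $L$.

**Assumption 3.3.** There are $q>2$ and $\delta>0$ such that, for almost every $(x,s)$ and all $\tau>0$,
$$\mathbf P\big(|\hat f(x,s)-f^*(x,s)|\ge\tau\big)\le(\delta/\tau)^q .$$

**Theorem 3.4.** Under Assumptions 3.2 and 3.3,
$$0\le\mathbf E\,\mathcal E(\hat g)-\mathcal E(g^*)\le C\Big(\delta^2+\frac KN\Big),\qquad \mathbf E|\hat g-g^*|\le C\Big(\delta+\sqrt{\frac KN}\Big).$$
The constant $C$ depends only on $L$, $q$ and $D$.

Le Nhat et al. assume density bounds and sub-Gaussian pointwise errors at scale $b_n^{-1/2}$. The latter condition gives Assumption 3.3 with $\delta\asymp b_n^{-1/2}$. For one half-line and a fixed proportion, they prove the $L_1$ rate $\log(n)b_n^{-1/2}+N^{-1/2}$.

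Theorem 3.4 removes the logarithm and their smoothness and design conditions. It covers optimized proportions, and it bounds the excess risk by the square of the $L_1$ rate. The constant depends neither on $\mathcal M$ nor on $\min_sp_s$.

Both terms of the rate are necessary. Any nonempty open region meets $(0,1)$ after a translation, so we state the lower bound in that position.

**Theorem 3.5.** Let $A$ be an open set meeting $(0,1)$, and let $2\le K\le N$ and $0<\delta\le1$. Let $\tilde g$ be any $[-8,8]$-valued predictor computed from $\hat f$ and $\mathcal D_N$. There is a model with $|f^*|\le2$, satisfying Assumptions 3.2 and 3.3 with $L=2$ and $D=8$, whose optimal $A$-fair predictor obeys
$$\mathbf E|\tilde g-g^*|\ge\kappa_A\big(\delta+\sqrt{K/N}\big).$$
Here $\kappa_A>0$ depends only on $A$. If $\tilde g$ is $A$-fair when $\mathcal D_N$ is regarded as part of its seed, as $\hat g$ is, then also
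$$\mathbf E\,\mathcal E(\tilde g)-\mathcal E(g^*)\ge\frac{\kappa_A^2}{64}\Big(\delta^2+\frac KN\Big).$$

Proofs are in Appendix B.

## 4. Optimal localization

We now describe where the optimal windows lie. For the half-line $(\alpha,\infty)$, the only parameter is the proportion $p$. Le Nhat et al. optimize it numerically, but it has a closed form. Let $\bar Q=\sum_sp_sQ_s$.

**Proposition 4.1.** With the convention $\inf\emptyset=1$, an optimal proportion is
$$p^*=\inf\Big\{u\in(0,1):\ (\bar Q(u)-\alpha)_+^2>\sum_sp_s(\alpha-Q_s(u))_+^2\Big\}.$$
The corresponding rule is $(\alpha,\infty)$-fair without any correction $\xi$.

*Proof.* The rule is $\min(\alpha,Q_s)$ below rank $p$ and $\max(\alpha,\bar Q)$ above it. We have
$$\sum_sp_s\big(Q_s-\max(\alpha,\bar Q)\big)^2=\sum_sp_s(Q_s-\alpha)^2-(\bar Q-\alpha)_+^2 .$$
So the risk is a constant plus $\int_0^ph$, where $h=(\bar Q-\alpha)_+^2-\sum_sp_s(\alpha-Q_s)_+^2$. The function $h$ is integrable and nondecreasing, so $p^*$ is a minimizer. For $u>p^*$ we have $h(u)>0$, hence $\bar Q(u)>\alpha$. The rule therefore sends both windows into their cells. ∎

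For a general region the windows satisfy a balance condition. Given a family $\nu$ on $[-D,D]$, define
$$\psi_s(y)=\int_0^y\big(Q_s(F_{\nu_s}(t))-t\big)\,dt,\qquad |y|\le D. \tag{4}$$

**Theorem 4.2.** Let $A$ be open, and let Assumption 3.2 hold with $D\ge4\|f^*\|_\infty$. A family $\nu\in\mathcal M_A$ supported in $[-D,D]$ is optimal if and only if
$$\sum_sp_s\int\psi_s\,d\nu_s=\max\Big\{\max_y\sum_sp_s\psi_s(y),\ \sum_sp_s\max_{y\notin A}\psi_s(y)\Big\}, \tag{5}$$
where $y$ ranges over $[-D,D]$ and $\max\emptyset=-\infty$. For every such family, $J(\nu)-J(\nu^*)$ is at most twice the difference between the two sides of (5).

The proof is in Appendix B.1.

## 5. Worked examples

The examples here are exact calculations, and we report no simulations. Take two groups of equal weight and $A=(-1,1)$.

**An explicit shifted rule.** Let $Q_s(u)=\sigma_s(u-u_s)$ with $0<\sigma_1\le\sigma_2$, and suppose both supports contain $[-2,2]$. Put $\bar\sigma=(\sigma_1+\sigma_2)/2$ and $w=\big(\sigma_1+(\sigma_2-\sigma_1)/\sqrt2\big)^{-1}$. Then $\bar\sigma w\le1\le\sigma_2w<2$, and
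$$g^*=\begin{cases}(\bar\sigma/\sigma_s)f^*&\text{if }|f^*|<\sigma_sw,\\ \operatorname{sign}(f^*)\max(1,|f^*|)&\text{otherwise.}\end{cases}$$
This rule matches rank $u_1+v$ in group 1 with rank $u_2+v$ in group 2.

To check (5), note that $\psi_s$ is even on $[-2,2]$. The function $Q_s\circ F_{\nu_s}$ equals $\sigma_st/\bar\sigma$ on $[0,\bar\sigma w)$, then $\sigma_sw$ on $[\bar\sigma w,1)$, and $\max(t,\sigma_sw)$ on $[1,2]$. Beyond $\pm2$, $\psi_s$ is constant until the support ends and then falls. Hence the maximum of $\psi_s$ outside $A$ is $\psi_s(2)$, and it is attained wherever $\nu_s$ has mass outside $A$.

The average $(\psi_1+\psi_2)/2$ vanishes on $[0,\bar\sigma w]$. It then falls by $(1-\bar\sigma w)^2/2$ and rises by $(\sigma_2w-1)^2/4$. Our choice of $w$ makes these amounts equal, so both sides of (5) are zero.

**No rank-by-rank formula exists.** Let $Q_1(u)=5u-3$ and $Q_2=Q_1+1$. Then $f^*$ is already $A$-fair, so $g^*=f^*$.

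Now keep $Q_1$ unchanged on $[0.49,0.51]$, extend it to a strictly increasing function with values in $[-0.6,-0.4]$, and again let $Q_2=Q_1+1$. By (3), the new optimal rule takes values in $[-0.1,0.1]\cup\{\pm1\}$. The two optimal rules differ at almost every rank in $[0.49,0.51]$, although the quantiles agree there. So, unlike for tails, the optimal prediction at a rank is not determined by the quantiles near that rank.

## 6. Conclusion

We have characterized optimal regression under DP on unions of intervals, with or without tolerances, and under exact DP on any Borel region. Under density bounds, the worst-case rate of post-processing is the same for all nonempty open regions. In general the windows come from a convex program rather than a closed formula. Our results assume squared loss and access to $S$ at prediction time.

## Impact statement

Parity on a bounded interval does not equalize the masses below and above it. When those masses matter, the offsets should be fixed at zero or bounded through $\Theta$. Exact fairness of the estimator holds on average over the ranking sample. For a fixed sample, the second part of Theorem 3.1 controls the deviation.

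# Supplementary materials

**Appendix overview.** Appendix A proves the results of Section 2. Appendix B proves Theorem 4.2 and the results of Section 3.

## A. Proofs of optimal rules

### A.1 Proof of Theorem 2.4

A minimizing sequence for $J$ has bounded second moments, so it is tight. Under weak convergence, quantile functions converge at the continuity points of the limit. Fatou's lemma and closedness of $\mathcal M$ then give a minimizer $\nu^*$.

For two laws on $\mathbb R$ with finite second moments, the quantile coupling is the unique optimal coupling for the quadratic cost (Santambrogio, 2015, Theorem 2.9). Since $H_s$ is continuous, it follows that $\mathcal E(g)\ge J(\nu_g)$, with finite equality only if $g=g_{\nu_g}$ almost surely. Thus $g_{\nu^*}$ is optimal, and every optimal predictor is a function of $(X,S)$ alone.

Let $g_0$ and $g_1$ be optimal. Choosing between them by an independent fair coin gives a feasible predictor, by convexity, and it is optimal. It therefore does not depend on the coin, so $g_0=g_1$ almost surely. This also proves uniqueness of $\nu^*$. ∎

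### A.2 Proof of Theorem 2.5

For fixed $\theta$, we rewrite fairness as an order constraint on quantiles and solve the resulting problem pointwise. Convexity in $\theta$ then comes from mixing laws.

Let $\mathcal T_\theta$ be the set of tuples $T=(T_s)$ of nondecreasing real functions on $\bigcup_kW_{k,s}$ such that $T_s(W_{k,s})\subset\bar I_k$ and
$$T_s(u)\le T_{s'}(u')\quad\text{whenever } u\in W_{k,s},\ u'\in W_{k,s'},\ u'-c_{k,s'}\ge u-c_{k,s}+\epsilon_k. \tag{6}$$
The *law* of $T$ is the family of laws of the $T_s(U)$. The *cost* of $T$ is $\sum_sp_s\int(Q_s-T_s)^2$. By monotonicity, the cost equals the value of $J$ at the law.

For $\xi>0$, choose a closed subinterval of each $I_k$ within distance $\xi$ of every point of $\bar I_k$. Let $T^\xi$ be obtained by clipping $T$ to this subinterval on the windows of cell $k$. Clipping is monotone, so $T^\xi\in\mathcal T_\theta$. Also $|T^\xi-T|\le\xi$.

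**Lemma A.1.**

1. The quantile functions of a $\theta$-fair family belong to $\mathcal T_\theta$.
2. If $T\in\mathcal T_\theta$ maps each $W_{k,s}$ into $I_k$, its law is $\theta$-fair. This applies in particular to every $T^\xi$.
3. $\overline{\mathcal M}_\Theta$ is the set of laws of elements of $\bigcup_{\theta\in\Theta}\mathcal T_\theta$.

*Proof.* (1) The mass conditions imply that the quantile function $T_s$ maps $W_{k,s}$ into $I_k$. Suppose (6) fails, and let $t=T_{s'}(u')<T_s(u)$. Then $t\in I_k$, $F_{s'}(t)\ge u'$ and $F_s(t)<u$. This gives $\operatorname{osc}(F(t)-c_k)>\epsilon_k$, a contradiction.

(2) The mass conditions are clear, and $r_{k-1}\le F(t)\le r_k$ on $I_k$. Suppose that for some $t\in I_k$,
$$F_{s'}(t)-c_{k,s'}>F_s(t)-c_{k,s}+\epsilon_k .$$
By (1), this forces $F_s(t)<r_{k,s}$ and $F_{s'}(t)>r_{k-1,s'}$. So we can choose $u\in W_{k,s}$ slightly above $F_s(t)$ and $u'\in W_{k,s'}$ slightly below $F_{s'}(t)$, satisfying the premise of (6). Monotonicity gives $T_s(u)>t\ge T_{s'}(u')$, a contradiction.

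(3) One inclusion follows from part 2 by letting $\xi\to0$. Conversely, let $\theta_i$-fair families converge to $\nu$. By compactness we may assume $\theta_i\to\theta\in\Theta$. Let $T_s=Q_{\nu_s}$.

Passing to the limit in part 1 gives $T_s(u)\in\bar I_k$ at continuity points $u\in W_{k,s}$. It also gives (6) at pairs of continuity points satisfying the premise strictly. Any pair $(u,u')$ in (6) is a limit from the left of such pairs $(u_i,u_i')$: choose them with $u-u_i>u'-u_i'$. Left-continuity now yields $T\in\mathcal T_\theta$. ∎

**Lemma A.2.** The tuple $T^\theta$ belongs to $\mathcal T_\theta$ and has the least cost there. This cost is finite.

*Proof.* The cells are ordered, so they can be treated separately. Fix $k$ and drop it from the notation. Put $V_s=W_s-c_s$, and $z_s(v)=Q_s(v+c_s)$ for $v\in V_s$. By (1),
$$v\in V_s\ \Longrightarrow\ v>v^-\ \text{ and }\ v-\epsilon<v^+. \tag{7}$$

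*Feasibility.* For $v\in(v^-,v^+)$, the point $v$ lies below the right end of every $V_s$, and $v+\epsilon$ lies above the left end of every $V_s$. As $v$ increases in this range, indices can therefore only enter the first sum in $\phi_v$ and only leave the second. The $Q_s$ are nondecreasing, so $\phi_v'(y)$ is nonincreasing in $v$. Thus $B$ is nondecreasing on $\mathbb R$.

Let $v\in V_s$. The first sum in $\phi_v$ is nonempty, so (7) gives $B(v)>-\infty$. Every $\phi'_w$ is nonnegative for large $y$, so (7) also gives $B(v-\epsilon)<\infty$. Hence $T^\theta_s$ is real-valued and nondecreasing, with
$$a\le B(v-\epsilon)\le T_s^\theta(v+c_s)\le B(v)\le b .$$
If $v'\ge v+\epsilon$, then $B(v)\le B(v'-\epsilon)$. This proves (6).

*Optimality.* Let $T\in\mathcal T_\theta$, and put $t_s(v)=T_s(v+c_s)$. Define $\beta(v)=b$ for $v\ge v^+$, and
$$\beta(v)=\sup\big(\{a\}\cup\{t_s(w):s\in\mathcal S,\ w\in V_s,\ w\le v\}\big)\quad\text{for }v<v^+ .$$
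The function $\beta$ takes values in $[a,b]$, and by (7) it equals $B$ outside $(v^-,v^+)$. By (6) and (7), $\beta(v-\epsilon)\le t_s(v)\le\beta(v)$ on $V_s$. Therefore
$$(z_s(v)-t_s(v))^2\ge(z_s(v)-\beta(v))_+^2+(\beta(v-\epsilon)-z_s(v))_+^2 . \tag{8}$$
Multiply by $p_s$, integrate over $V_s$, shift the variable by $\epsilon$ in the last term, and sum over $s$. The cost of $T$ on this cell is then at least $\int_{\mathbb R}\phi_v(\beta(v))\,dv$, where $\phi_v(\pm\infty)$ are defined as limits.

For $v\in(v^-,v^+)$, the point $B(v)$ minimizes the convex function $\phi_v$ over $[a,b]$. So the cost is at least $\int_{\mathbb R}\phi_v(B(v))\,dv$. With $T^\theta$ in place of $T$ and $B$ in place of $\beta$, (8) is an equality by (2). Thus $T^\theta$ attains this bound.

Finally, a common constant in $I_k$ is feasible and has finite cost. ∎

*Proof of Theorem 2.5.* Lemmas A.1 and A.2, with $\xi\to0$, give
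$$\Psi(\theta)=\inf\{J(\nu):\nu\text{ is $\theta$-fair}\}<\infty. \tag{9}$$
The conditions of Definition 2.3 are jointly convex in $(\nu,\theta)$. The function $J$ is convex, because a mixture of couplings is a coupling of the mixtures. Hence $\Psi$ is convex and $\overline{\mathcal M}_\Theta$ is admissible.

Let $\nu^*$ minimize $J$ on $\overline{\mathcal M}_\Theta$. By Lemma A.1(3), the law of every $T^\theta$ lies in this set, so $J(\nu^*)\le\inf\Psi$. By the same lemma, $\nu^*$ is the law of an element of some $\mathcal T_{\theta_0}$, so $J(\nu^*)\ge\Psi(\theta_0)$. Thus $\min\Psi$ exists and equals $J(\nu^*)$. With (9) and Appendix A.1, this proves part 1.

For any minimizer $\theta^*$, the predictor $T_S^{\theta^*}(U)$ is optimal on the closure. Uniqueness in Theorem 2.4 gives part 2.

For part 3, apply Lemma A.1(2) to $(T^{\theta^*})^\xi$. A predictor attaining the infimum in part 1 is optimal on the closure, so it equals $g^*$. ∎

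### A.3 Proof of Theorem 2.6

A family lies in $\mathcal M_O$ exactly when $\int\varphi\,d\nu_s$ does not depend on $s$ for each continuous $\varphi$ with compact support in $O$. So $\mathcal M_O$ is convex and closed. It contains a common Dirac mass, hence is admissible.

We have $\mathcal M_A\subset\mathcal M_O$, and $\mathbb R\setminus O$ is the closure of $\mathbb R\setminus A$. Fix a countable dense subset of $\mathbb R\setminus A$. Move each value of $g^*$ outside $O$ to the first point of this subset within distance $\xi$. The result is $A$-fair, which proves the first claims.

Take any system of disjoint windows. In (3), window $j$ contributes the image of Lebesgue measure on $(0,w_j)$ under $v\mapsto\sum_{s'}p_{s'}Q_{s'}(l_{j,s'}+v)$. This measure is the same in every group, and all other predictions lie outside $O$. So (3) defines an $O$-fair predictor.

Now let $w_j=\nu_s^*(O_j)$, and let $l_{j,s}$ be the $\nu^*_s$-mass to the left of $O_j$. For $v\in(0,w_j)$, the value $Q_{\nu_s^*}(l_{j,s}+v)$ does not depend on $s$. The weighted mean in (3) is the best such common value. At almost every other rank, $Q_{\nu_s^*}$ lies outside $O$, and a nearest point is the best such value. So (3) has risk at most $\mathcal E(g^*)$, and it equals $g^*$ by uniqueness. ∎

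**Lemma A.3.** If $|f^*|\le M$, the optimal predictor for $\mathcal M_O$ satisfies $|g^*|\le4M$ almost surely. If $[-D,D]$ contains the ranges of the $Q_s$ and the finite cell endpoints, then $|T^\theta|\le D$ almost everywhere.

*Proof.* If $[-2M,2M]\subset O$, replace all predictions outside $[-2M,2M]$ by $0$. The mass moved is the same in each group. Otherwise choose $y_0\in[-2M,2M]\setminus O$, and replace all predictions outside $[-4M,4M]$ by $y_0$. Either change preserves $O$-fairness and strictly reduces every error it alters. It must therefore act on a null set.

Likewise, clipping to $[-D,D]$ preserves $\mathcal T_\theta$ and strictly reduces every error it alters. ∎

## B. Proofs of unfairness and risk controls

### B.1 Technical tools and proof of Theorem 4.2

We use the DKW inequality (Massart, 1990). The empirical distribution function of $n$ i.i.d. draws from $G$ satisfies $\mathbf P(\|\hat G-G\|_\infty>\tau)\le2e^{-2n\tau^2}$. In particular, $\mathbf E\|\hat G-G\|_\infty\le\sqrt{\pi/(2n)}$.

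In this subsection Assumption 3.2 holds. Thus $H_s$ is $L$-Lipschitz, and
$$|u-v|/L\le|Q_s(u)-Q_s(v)|\le L|u-v|\qquad\text{on }[0,1].$$
All families and predictors are supported in $[-D,D]$, and integrals in $t$ run over this interval. For families $\nu,\mu$, with $\psi_s$ built from $\nu$ as in (4), put
$$\|\mu-\nu\|^2=\sum_sp_s\int(F_{\mu_s}-F_{\nu_s})^2dt,$$
$$\ell_\nu(\mu)=2\sum_sp_s\int\psi_s'\,(F_{\mu_s}-F_{\nu_s})\,dt=2\sum_sp_s\int\psi_s\,d(\nu_s-\mu_s).$$

**Lemma B.1.** For all $\nu$ and $\mu$,
$$\ell_\nu(\mu)+L^{-1}\|\mu-\nu\|^2\le J(\mu)-J(\nu)\le\ell_\nu(\mu)+L\|\mu-\nu\|^2 . \tag{10}$$
A family $\nu$ in an admissible set $\mathcal M$ is optimal if and only if $\ell_\nu\ge0$ on $\mathcal M$. Every predictor with $\nu_g\in\mathcal M$ satisfies
$$\big(\mathbb E|g-g^*|\big)^2\le4LD\,\big(\mathcal E(g)-\mathcal E(g^*)\big). \tag{11}$$

*Proof.* For $y,y'\in[-D,D]$ and $z\in\mathbb R$,
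$$(z-y')^2-(z-y)^2=2\int(z-t)\big(\mathbf 1\{y'\le t\}-\mathbf 1\{y\le t\}\big)\,dt. \tag{12}$$
Applying this to quantile functions gives
$$J(\mu)-J(\nu)=2\sum_sp_s\int\!\!\int_{F_{\nu_s}(t)}^{F_{\mu_s}(t)}(Q_s(v)-t)\,dv\,dt. \tag{13}$$
The same identity holds for $\hat J$, with $\hat p_s$ and $\hat Q_s$. Adding and subtracting $Q_s(F_{\nu_s}(t))$ in (13) gives (10).

The lower bound in (10) shows that $\ell_\nu\ge0$ is sufficient for optimality. For necessity, apply the upper bound to $(1-\lambda)\nu+\lambda\mu$ and let $\lambda\to0$.

Next, let $\Delta_t$ be the symmetric difference of $\{g\le t\}$ and $\{g_\nu\le t\}=\{U\le F_{\nu_S}(t)\}$. Apply (12) with $z=Q_S(U)$, $y'=g$ and $y=g_\nu$. On $\Delta_t$, the difference of indicators has the sign of $U-F_{\nu_S}(t)$. Hence
$$\mathcal E(g)-J(\nu)=\ell_\nu(\nu_g)+2\sum_sp_s\int\mathbb E_s\big[|Q_s(U)-Q_s(F_{\nu_s}(t))|\,\mathbf 1_{\Delta_t}\big]dt. \tag{14}$$
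Since $U$ is uniform, for any $u$ and any event $\Delta$,
$$\mathbb E_s[|U-u|\mathbf 1_\Delta]\ge\int_0^\infty(\mathbb P_s(\Delta)-2y)_+\,dy=\mathbb P_s(\Delta)^2/4 .$$
Taking $\nu=\nu^*$ in (14) therefore gives
$$\mathcal E(g)-\mathcal E(g^*)\ge\frac1{2L}\sum_sp_s\int\mathbb P_s(\Delta_t)^2dt .$$
As $\mathbb E|g-g^*|=\sum_sp_s\int\mathbb P_s(\Delta_t)\,dt$, the Cauchy–Schwarz inequality gives (11). ∎

*Proof of Theorem 4.2.* By Lemma A.3 we may restrict $\mathcal M_A$ to families on $[-D,D]$. If $\mu\in\mathcal M_A$ gives common mass $w$ to $A$, then
$$\sum_sp_s\int\psi_s\,d\mu_s\le w\max_y\sum_sp_s\psi_s(y)+(1-w)\sum_sp_s\max_{y\notin A}\psi_s(y),$$
with the last term omitted when $w=1$. A common Dirac mass is $A$-fair, and so is any family of Dirac masses outside $A$. Thus the right side of (5) is the maximum of $\sum_sp_s\int\psi_s\,d\mu_s$ over $\mathcal M_A$. Both claims follow from Lemma B.1. ∎

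Now let Assumption 3.3 hold as well, and condition on the group labels. Below, $C$ denotes constants depending only on $(L,q,D)$. Write $Z\prec\eta$ if $\mathbf P(|Z|\ge\tau)\le(C\eta/\tau)^q$ for all $\tau>0$.

Since $q>2$, we have $\int_0^\infty\tau\min\{1,(\eta/\tau)^q\}\,d\tau\le C\eta^2$. So if $Z_v\prec\eta$ for almost every $v$, then for each fixed $u_0$,
$$\int_0^1\mathbf E\Big(|Z_v|-\frac{|v-u_0|}{2L}\Big)_+dv\le C\eta^2,\qquad \int_0^1|v-u_0|\,\mathbf P\Big(|Z_v|\ge\frac{|v-u_0|}2\Big)dv\le C\eta^2. \tag{15}$$

**Lemma B.2.** Let $\eta_s=\delta+(N_s+1)^{-1/2}$, and let $\check Q_s$ be $\hat Q_s$ clipped to $[Q_s(0),Q_s(1)]$.

1. If $N_s\ge1$, then $\check Q_s(v)-Q_s(v)\prec\eta_s$ for all $v\in(0,1)$, and $\mathbf E\int_0^1|\hat Q_s-\check Q_s|\le C\delta^2$.
2. For almost every $x$, $\hat U(x,s)-H_s(f^*(x,s))\prec\eta_s$.

*Proof.* Drop the index $s$ and consider a nonempty half. Its size is at least $(N_s+1)/4$. Let $\hat H$ and $H^\circ$ be the empirical distribution functions of its fitted scores $\hat f_i$ and true scores $f_i^*$.

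Fix $z$ and $\tau>0$. Let $M_\tau$ be the fraction of indices with $|\hat f_i-f_i^*|\ge|f_i^*-z|\ge\tau$. Then
$$H^\circ(z-\tau)-M_\tau\le\hat H(z)\le H^\circ(z+\tau)+M_\tau .$$
Independence of $\hat f$ and $\mathcal D_N$ gives
$$\mathbf EM_\tau\le2L\int_\tau^\infty(\delta/y)^q\,dy\le2L\tau(\delta/\tau)^q .$$
By the Markov and DKW inequalities, $|\hat H(z)-H(z)|\le(3L+1)\tau$ outside an event of probability at most $(\delta/\tau)^q+2e^{-(N_s+1)\tau^2/2}$. Hence
$$\hat H(z)-H(z)\prec\eta\quad\text{for every }z. \tag{16}$$

(1) Use the first half. If $\check Q(v)>z:=Q(v)+\tau$, then $z<Q(1)$ and $\hat H(z)<v\le H(z)-\tau/L$. If $\check Q(v)<z:=Q(v)-\tau$, then $z>Q(0)$ and $\hat H(z)\ge v\ge H(z)+\tau/L$. So (16) gives the first claim.

Let $y_i$ be the distance from $f_i^*$ to $\{Q(0),Q(1)\}$. It has density at most $2L$. The integral $\int|\hat Q-\check Q|$ is at most the sample mean of $(|\hat f_i-f_i^*|-y_i)_+$. Its expectation is therefore at most
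$$2L\int_0^\infty\tau\min\{1,(\delta/\tau)^q\}\,d\tau\le C\delta^2 .$$

(2) If the second half is empty, then $\eta\ge2^{-1/2}$ and the claim is trivial. Otherwise use that half, and let $z=f^*(x,s)$. On the event $|\hat f(x,s)-z|<\tau$,
$$\hat H(z-\tau)-\frac1{n_s+1}\le\hat U(x,s)\le\hat H(z+\tau)+\frac1{n_s+1}.$$
The claim follows from Assumption 3.3, from (16) at $z\pm\tau$, and from the Lipschitz bound on $H$. ∎

### B.2 Proof of Theorem 3.1: unfairness control

If $Z$ has distribution function $G$ and $\zeta$ is an independent uniform variable, then $(1-\zeta)G(Z-)+\zeta G(Z)$ is uniform.

Given $\mathcal G$ and $S=s$, the test score $Z=\hat f(X,s)$ and the scores $Z_1,\dots,Z_{n_s}$ are exchangeable. Given also their multiset, $Z$ is a uniform draw from it, and $\hat U$ is the above transform for that discrete law. Hence $\hat U$ is uniform given $\mathcal G$, and $\hat g$ has law $\hat\nu_s$.

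Now let $G$ be the distribution function of $Z$ given $\mathcal D_n$, and let $\hat G$ be its empirical version on the second half. Given all the data, $\tilde U=(1-\zeta)G(Z-)+\zeta G(Z)$ is uniform, and
$$|\hat U-\tilde U|\le\|\hat G-G\|_\infty+\frac1{n_s+1}.$$
Since $\{\hat g\le t\}=\{\hat U\le F_{\hat\nu_s}(t)\}$, the right side also bounds $\|F_{\hat g|s}-F_{\hat\nu_s}\|_\infty$. By DKW, the expectation of this norm given $N_s$ is at most $C(N_s+1)^{-1/2}$. This is trivially true when $n_s=0$ as well. Conclude by Jensen's inequality and the binomial bound $\mathbf E(N_s+1)^{-1}\le(p_sN)^{-1}$. ∎

### B.3 Proof of Theorem 3.4: risk control

Given $\mathcal G$, the estimator is a feasible predictor whose seed includes the second halves. So the expected excess risk is nonnegative. By (11) and Jensen's inequality, the $L_1$ bound follows from the bound on the excess risk.

All risks are at most $4D^2$, so we may assume $\delta\le1$. Condition on the group labels, and put
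$$\gamma_s=\hat p_s/p_s,\qquad \rho_s=\eta_s+|1-\gamma_s| .$$
Since $\eta_s\le2$, we have $\gamma_s\eta_s\le2\rho_s$. Write $\hat F_s$ and $F_s^*$ for the distribution functions of $\hat\nu_s$ and $\nu_s^*$. Both steps below compare the random level $\hat F_s(t)$ with the deterministic level $F_s^*(t)$. This is why pointwise error bounds suffice and no logarithm appears.

*Step 1: error in the target laws.* Let $\Gamma=J(\hat\nu)-J(\nu^*)$. Lemma B.1 gives $\|\hat\nu-\nu^*\|^2\le L\Gamma$. Define
$$e_s(v)=\gamma_s|\hat Q_s(v)-Q_s(v)|+2D|1-\gamma_s|,\qquad R_s(u_0)=\int_0^1\Big(e_s(v)-\frac{|v-u_0|}{2L}\Big)_+dv .$$
For $|t|\le D$ we have $|p_s(Q_s-t)-\hat p_s(\hat Q_s-t)|\le p_se_s$. We also have
$$\Big|\int_{u_0}^ue_s\Big|\le\frac{(u-u_0)^2}{4L}+R_s(u_0).$$
Subtract the nonpositive quantity $\hat J(\hat\nu)-\hat J(\nu^*)$ from $\Gamma$, and apply (13) to both. This yields
$$\Gamma\le2\sum_sp_s\int\Big|\int_{F_s^*(t)}^{\hat F_s(t)}e_s\Big|\,dt\le\frac{\|\hat\nu-\nu^*\|^2}{2L}+2\sum_sp_s\int R_s(F_s^*(t))\,dt .$$
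The first term on the right is at most $\Gamma/2$.

If $N_s\ge1$, Lemma B.2(1) bounds $e_s(v)$ by a variable that is $\prec\rho_s$, plus $\gamma_s|\hat Q_s-\check Q_s|(v)$. The expected integral of the latter is at most $C\gamma_s\delta^2\le C\rho_s^2$. So (15) gives $\mathbf ER_s(u_0)\le C\rho_s^2$ for each $u_0$. If $N_s=0$, the same bound holds because $e_s=2D$ and $\rho_s\ge1$. Therefore
$$\mathbf E\Gamma+\mathbf E\|\hat\nu-\nu^*\|^2\le C\sum_sp_s\rho_s^2 . \tag{17}$$

*Step 2: error in the ranks.* Apply (14) given $\mathcal G$, with $g=\hat g$ and $\nu=\hat\nu$. The term $\ell_\nu(\nu_g)$ vanishes by Theorem 3.1.

Let $u=\hat F_s(t)$ and $u_0=F_s^*(t)$. On $\Delta_t$ the level $u$ lies between $U$ and $\hat U$, so $|\hat U-U|\ge|U-u|$. If $|U-u|>3|u-u_0|$, then $\frac12|U-u_0|\le|U-u|\le\frac32|U-u_0|$. Hence
$$|U-u|\mathbf 1_{\Delta_t}\le|U-u|\,\mathbf 1\{|U-u|\le3|u-u_0|\}+\tfrac32|U-u_0|\,\mathbf 1\{|\hat U-U|\ge\tfrac12|U-u_0|\}.$$
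Given $\mathcal G$, the first term has expectation at most $9(u-u_0)^2$. The second does not involve $u$. By Lemma B.2(2), $\hat U-U\prec\eta_s$ conditionally on $U$, so (15) bounds its expectation by $C\eta_s^2$. Since $Q_s$ is $L$-Lipschitz,
$$\mathbf E\big[\mathcal E(\hat g)-J(\hat\nu)\big]\le18L\,\mathbf E\|\hat\nu-\nu^*\|^2+C\sum_sp_s\eta_s^2 .$$
With (17), the expected excess risk given the labels is at most $C\sum_sp_s\rho_s^2$.

*Step 3: averaging over the labels.* We have
$$\mathbf E\sum_sp_s\rho_s^2\le3\delta^2+3\sum_s\mathbf E\frac{p_s}{N_s+1}+3\sum_s\frac{\operatorname{Var}(\hat p_s)}{p_s}\le3\delta^2+\frac{6K}N .\qquad∎$$

### B.4 Proof of Theorem 3.5: lower bound

Take $X\in[0,1]$, $p_s=1/K$ and $\hat f(x,s)=x$.

*The term $\delta$.* Let $X$ be uniform in every group, and let $f^*=x+\delta$ or $f^*=x-\delta$. In both models $g^*=f^*$, and the observations have the same law. By the triangle inequality, $\mathbf E|\tilde g-g^*|\ge\delta$ in one of them.

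*The term $\sqrt{K/N}$.* We use Assouad's method, with $f^*(x,s)=x$. Fix a nonzero smooth function $\varphi$ supported in a compact interval inside $A\cap(0,1)$, with $\int\varphi=0$ and $|\varphi'|\le1$.

Pair the groups and choose signs $\omega_{2j}=-\omega_{2j-1}\in\{\pm1\}$, with $\omega_K=0$ if $K$ is odd. Let $h=\frac1{10}\sqrt{K/N}$. In group $s$, give $X$ the quantile function
$$Q_s(u)=u+h\,\omega_s\varphi(u).$$
The corresponding densities lie in $[2/3,2]$ and are within $2h$ of $1$.

Let $\nu$ be the family whose laws are all uniform on $[0,1]$. Then $\psi_s(y)=h\omega_s\int_0^y\varphi$ on $[0,1]$, and $\psi_s(y)=-\frac12\operatorname{dist}(y,[0,1])^2$ elsewhere. So $\psi_s\le0$ outside $A$. Also $\sum_sp_s\psi_s\le0$, with equality on $[0,1]$. Both sides of (5) vanish, and hence $g^*(x,s)=H_s(x)$.

Flipping the signs of pair $j$ changes $H_{2j}$ by $2h\|\varphi\|_1$ in $L^1[0,1]$, because distribution functions and quantile functions have the same $L^1$ distance. In each of the two groups, the $\chi^2$ divergence between the two laws is at most $24h^2$. So the Kullback–Leibler divergence between the two laws of $\mathcal D_N$ is at most $48Nh^2/K<\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

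Averaging over the signs therefore gives $\mathbf E\|\tilde g(\cdot,2j)-H_{2j}\|_{L^1}\ge h\|\varphi\|_1/2$ for each $j$. Thus for some choice of signs,
$$\mathbf E|\tilde g-g^*|\ge\frac2{3K}\Big\lfloor\frac K2\Big\rfloor\frac{h\|\varphi\|_1}2\ge\frac{\|\varphi\|_1}{90}\sqrt{\frac KN}.$$

The larger of the two lower bounds is at least half their sum, which proves the first claim. The second follows from (11) with $L=2$ and $D=8$. ∎
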